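# Consistency of the Regularized Posterior of an Instrumental Regression: a Short Proof for a Known Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Florens and Simoni (2008) estimate an instrumental regression by a Tikhonov-regularized Gaussian posterior. Their main theorem asserts consistency, with a rate, when the conditional expectation operator is known and one-to-one, the errors are Gaussian, and the centered true function lies in the reproducing kernel Hilbert space of the prior. We give a short proof in this setting. The posterior covariance dominates both the bias and the sampling variance of the posterior mean, and its trace vanishes by the law of large numbers. Consistency in probability follows for any regularization parameter tending to zero.

The original rate bounds the posterior mass outside a ball of unspecified radius, and we show that it can fail even for a fixed radius. We prove it, for every regularity exponent, for all radii above an explicit threshold, which is necessary up to a constant factor. We also recover the rate of the posterior mean for exponents at most two, under a fourth moment condition that the original argument uses tacitly. Neither restriction can simply be dropped.

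**JEL codes:** C11, C14, C30.

**Keywords:** Instrumental Regression, Gaussian Prior, Tikhonov Regularization, Posterior Consistency, Posterior Covariance.

## 1 Introduction

When the explanatory variables of an economic relation $Y=\varphi(Z)+U$ are endogenous, regressing $Y$ on $Z$ does not recover $\varphi$. Given instruments $W$, one works instead with the equation

$$\mathbb E(Y|W)=\mathbb E(\varphi(Z)|W),$$

see Newey and Powell (2003) [12]. Solving it is in general an ill-posed problem. Florens and Simoni (2008) [2] put a Gaussian prior on $\varphi$ and add a Tikhonov term to the matrix that must be inverted in the posterior. Their main result, Theorem 2, concerns the frequentist behavior of this *regularized posterior* when the law of $(Z,W)$ is known. A revised article appeared as [3]; our numbered references are to [2].

The proof in [2] splits the error of the posterior mean into four terms and the posterior covariance into two. It bounds them using a central limit theorem, a rate of convergence for an empirical operator, and a separate theorem on the variance parameter. We need none of these tools for the main theorem. We compare the error directly with the posterior covariance, so that only one number, the trace of that covariance, has to be shown to vanish. No rate is required for this step.

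The ingredients have precedents. The closest to our comparison is Proposition 1 of Vakili et al. (2021) [14], which writes the pointwise posterior variance in Gaussian process regression as a worst-case squared bias plus a noise term; see also Kanagawa et al. (2018) [4]. Our first step is an operator form of that identity. In white noise inverse problems, the decomposition into bias, variance and posterior spread is standard, and the spread is known to dominate the variance. We refer to Knapik, van der Vaart and van Zanten (2011) [6], Agapiou, Larsson and Stuart (2013) [1] and Mathé (2019) [10], who obtain rates from conditions linking the prior to the operator. The resolvent identity that we use is familiar from learning theory, as in Smale and Zhou (2007) [13]. Our contribution is to reduce the theorem of [2] to these elementary facts and to determine the radii for which its rate is true.

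Other approaches address different questions. Mourtada and Rosasco (2022) [11] give an elementary analysis of ridge regression with bounded random design, for the prediction error. Liao and Jiang (2011) [9], Kato (2013) [5] and Wang et al. (2021) [15] study quasi-posteriors in the harder case of an unknown operator.

Section 2 sets out the model. Section 3 recalls the claim of [2] and states our results. Section 4 gives two designs showing that the original rates need correction, and Section 5 concludes. The proofs are in the Appendix, where Section 6.1 contains the whole proof of the main theorem.

## 2 The Model

Let $(Z,W)$ have a known density $f(z,w)$ with marginals $f_Z$ and $f_W$. We write $L^2_F(Z)$ and $L^2_F(W)$ for the spaces of square integrable functions of $Z$ and of $W$, and $\mathcal R(\cdot)$ for the range of an operator. The operator

$$K=\mathbb E(\cdot|W):L^2_F(Z)\to L^2_F(W)$$

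has norm at most one.

**Assumption 1** *$K$ is one-to-one, and $k_w=f(\cdot,w)/(f_Z(\cdot)f_W(w))$ belongs to $L^2_F(Z)$ for almost every $w$.*

Thus $(K\phi)(w)=\langle k_w,\phi\rangle$. The condition on $k_w$ is implicit in [2], where it is needed to define the adjoint $K^*_{(n)}$ below. Let $\varphi_*\in L^2_F(Z)$ be the true instrumental regression, and let $\mathbf w=(w_1,\dots,w_n)$.

**Assumption 2** *The observations $(y_i,w_i)$ are i.i.d. and $y_i=(K\varphi_*)(w_i)+\varepsilon_i$. Given $\mathbf w$, the errors are independent $\mathcal N(0,\sigma_*^2)$ variables, with $\sigma_*^2>0$.*

After stacking the observations and dividing by $\sqrt n$, we have

$$y_{(n)}=K_{(n)}\varphi_*+\varepsilon_{(n)},\qquad \varepsilon_{(n)}|\mathbf w\sim\mathcal N\Big(0,\frac{\sigma_*^2}{n}I_n\Big),\tag{1}$$

where $K_{(n)}\phi=n^{-1/2}(\langle k_{w_i},\phi\rangle)_{i\le n}$ and $K_{(n)}^*x=n^{-1/2}\sum_i x_ik_{w_i}$.

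## 3 Bayesian Analysis

As in Theorem 2 of [2], we condition on the variance parameter $\sigma^2>0$. It is fixed and need not equal $\sigma_*^2$. The prior on $\varphi$ is Gaussian with mean $\varphi_0$ and covariance $\sigma^2\Omega_0$.

**Assumption 3** *$\Omega_0$ is positive, one-to-one and trace-class, and $\varphi_*-\varphi_0=\Omega_0^{1/2}\psi$ for some $\psi\in L^2_F(Z)$.*

The last condition says that $\varphi_*-\varphi_0$ belongs to the reproducing kernel Hilbert space $\mathcal H(\Omega_0)$.

Given a deterministic sequence $\alpha_n\ge0$, put $\lambda=\lambda_n=\alpha_n+1/n$ and

$$A_\alpha=\Omega_0K_{(n)}^*\big(\lambda I_n+K_{(n)}\Omega_0K_{(n)}^*\big)^{-1}.$$

The regularized posterior $\mu_\alpha$ is the Gaussian measure with mean $\hat\varphi_\alpha$ and covariance $\sigma^2\Gamma_n$, where

$$\hat\varphi_\alpha=\varphi_0+A_\alpha(y_{(n)}-K_{(n)}\varphi_0),\qquad \Gamma_n=(I-A_\alpha K_{(n)})\Omega_0.\tag{2}$$

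The choice $\alpha_n=0$ gives the exact posterior.

### 3.1 Asymptotic Analysis

Let $S=\Omega_0^{1/2}K^*K\Omega_0^{1/2}$. Theorem 2 of [2] supposes that $\alpha_n\to0$ and $\alpha_n^2n\to\infty$, and makes two claims. The first is that $\mu_\alpha$ converges weakly to the point mass $\delta_{\varphi_*}$. The second is that the source condition

$$\psi\in\mathcal R(S^{\beta/2}),\qquad\beta>0,\tag{3}$$

implies

$$\mu_\alpha\{\varphi:\|\varphi-\varphi_*\|\ge\epsilon_n\}=\mathcal O_p(r_n),\qquad r_n=\alpha_n^\beta+\frac{\alpha_n^\beta}{\alpha_n^2n}+\frac1{\alpha_n^2n}.\tag{4}$$

The radii $\epsilon_n>0$ are not specified there, and Section 4 shows that they cannot be arbitrary. To describe the admissible ones, define for $0<r<1$

$$V_n=\operatorname{tr}\Gamma_n,\qquad\gamma_n=\|\Gamma_n\|,\qquad\eta_n(r)=\big(V_n+\gamma_n\log(1/r)\big)^{1/2}.\tag{5}$$

These quantities can be computed from $\mathbf w$ and do not involve $\varphi_*$.

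**Theorem 1** *Let Assumptions 1–3 hold, and put $c=\|\psi\|+2(\sigma^2+\sigma_*^2)^{1/2}$.*

*(i) If $\alpha_n\to0$, then $V_n\to0$ almost surely and $\mu_\alpha$ converges weakly to $\delta_{\varphi_*}$ in probability. The weak convergence holds almost surely if also $n\alpha_n/\log n\to\infty$, in particular if $\alpha_n^2n\to\infty$.*

*(ii) For every $n$, every $\alpha_n\ge0$ and every $r\in(0,1)$,*

$$\sigma^2V_n\le\mathbb E\Big[\int\|\varphi-\varphi_*\|^2\,\mu_\alpha(d\varphi)\,\Big|\,\mathbf w\Big]\le c^2V_n,\tag{6}$$

$$\mathbb E\big[\mu_\alpha\{\varphi:\|\varphi-\varphi_*\|\ge c\,\eta_n(r)\}\,\big|\,\mathbf w\big]\le r.\tag{7}$$

*Consequently, if $\alpha_n\to0$ and $\alpha_n^2n\to\infty$, then (4) holds for every $\beta>0$, provided that $\epsilon_n\ge c\,\eta_n(r_n)$ with probability tending to one.*

The condition on the radius is forced by (4) itself, apart from the value of the constant.

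**Proposition 1** *Let Assumptions 1–3 hold, with $\alpha_n\to0$ and $\alpha_n^2n\to\infty$. If (4) holds, then $\epsilon_n\ge\frac\sigma2\,\eta_n(r_n)$ with probability tending to one.*

Theorem 1 does not use (3). Under Assumption 3 the bias is already dominated by the posterior spread, so further regularity of $\varphi_*$ cannot improve the order of the risk in (6).

The theorem also allows $\alpha_n=0$. Under Assumptions 1–3, the exact posterior and its mean are therefore consistent in probability. This contradicts the argument offered for Lemma 1 of [2], according to which that mean does not converge.

### 3.2 Explicit Rates

The source condition does matter for the posterior mean, which is the subject of Corollary 1 of [2]. The proof given there takes the empirical version of $S$ to have variance of order $1/n$, which amounts to

$$\mathbb E\|\Omega_0^{1/2}k_W\|^4<\infty.\tag{8}$$

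Let $(v_j)$ be an orthonormal basis of eigenvectors of $S$, with eigenvalues $s_j>0$.

**Corollary 1** *Let Assumptions 1–3 and (8) hold, with $\alpha_n\to0$ and $\alpha_n^2n\to\infty$.*

*(i) Under (3),*

$$\|\hat\varphi_\alpha-\varphi_*\|^2=\mathcal O_p\Big(\alpha_n^{\beta\wedge2}+\frac1{\alpha_nn}\Big),$$

*which is $\mathcal O_p(r_n)$ when $\beta\le2$. Moreover, $\|\Gamma_n\phi\|^2=\mathcal O_p(\alpha_n^{\beta\wedge2})$ whenever $\Omega_0^{1/2}\phi\in\mathcal R(S^{\beta/2})$.*

*(ii) Suppose that, for some $\kappa\in(0,1]$,*

$$\sum_js_j^{-\kappa}\langle\Omega_0v_j,v_j\rangle<\infty.\tag{9}$$

*Then $V_n=\mathcal O_p(\alpha_n^\kappa)$, and $\mu_\alpha\{\|\varphi-\varphi_*\|\ge\epsilon_n\}=\mathcal O_p(\alpha_n^\kappa/\epsilon_n^2)$ for every sequence $\epsilon_n>0$. Furthermore, (4) holds for every $\beta>0$ if $\epsilon_n^2/(\alpha_n^\kappa\log(1/\alpha_n))\to\infty$.*

For $\beta\le2$ and $\alpha_n=n^{-1/(\beta+2)}$, part (i) gives the rate $n^{-\beta/(\beta+2)}$ announced in [2]. We claim no novelty for condition (9). As we recall it, the published version [3] adds a similar summability condition, although we have not checked its exact form.

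## 4 Two Counterexamples

The last step of the proof in [2] applies Chebyshev's inequality with a norm of the posterior covariance, whereas the trace is required. Condition (3) gives no control of the trace. The first design below shows that this gap cannot be filled, and also displays the usual saturation of Tikhonov regularization at $\beta=2$. The second concerns (8). In both, $\varphi_0=0$ and the responses are generated as in Assumption 2.

**Case I.** *A very smooth density.* On $[0,1]$, let $h_0=1$ and $h_j(z)=\sqrt2\cos(\pi jz)$ for $j\ge1$. Set

$$f(z,w)=\sum_{j\ge0}e^{-j^3}h_j(z)h_j(w),\qquad\Omega_0h_j=(j+1)^{-2}h_j,\qquad\varphi_*=h_1.$$

Since $2\sum_{j\ge1}e^{-j^3}<1$, the function $f$ is a density with values in $(0,2)$ and uniform marginals.

**Case II.** *Rarely observed regions.* Partition $[0,1)$ into intervals $I_j$, $j\ge1$, of lengths $p_j$ proportional to $2^{-2^j}$. With probability $p_j$, draw $(Z,W)$ from the density of Case I rescaled to $I_j\times I_j$. Put $u_j=p_j^{-1/2}\mathbf 1_{I_j}$ and $\varphi_*=\sum_j2^{-j}u_j$. Let $\Omega_0$ be any positive, one-to-one, trace-class operator with $\Omega_0u_j=j^{-2}u_j$.

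**Proposition 2** *Both designs satisfy Assumptions 1–3, and (3) for every $\beta>0$. Case I also satisfies (8). Fix $\beta>0$ and take $\alpha_n=n^{-1/(\beta+2)}$.*

*(i) In Case I, (4) fails for every bounded sequence $\epsilon_n$.*

*(ii) In Case I with $\beta>2$, $\|\hat\varphi_\alpha-\varphi_*\|^2/r_n\to\infty$ in probability.*

*(iii) In Case II, $\|\hat\varphi_\alpha-\varphi_*\|\ge1/(4\log_2n)$ with probability tending to one.*

Part (i) includes constant radii, so inserting a factor $\epsilon_n^{-2}$ in (4) would not repair it.

## 5 Conclusions

For a known, one-to-one operator, Gaussian errors and a true function in $\varphi_0+\mathcal H(\Omega_0)$, the risk of the regularized posterior has the same order as the trace of its covariance. This gives the consistency claim of [2] under weaker conditions on $\alpha_n$. The rate claim is false without a condition on the radius, and we have proved it under a condition that is necessary up to a constant. We have not treated an estimated operator or the posterior of $\sigma^2$.

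## 6 Appendix A

We use the following notation:

- $B=\Omega_0^{1/2}$, $g_i=Bk_{w_i}$ and $T_n=K_{(n)}B$;
- $S_n=T_n^*T_n=\frac1n\sum_ig_i\otimes g_i$, where $(g\otimes g)h=\langle g,h\rangle g$;
- $d_n=\|S_n-S\|$;
- $Q_n=\lambda(\lambda I+S_n)^{-1}$, so that $0\le Q_n^2\le Q_n\le I$ and $Q_nS_n=\lambda(I-Q_n)$;
- $N_n=A_\alpha\varepsilon_{(n)}$.

Inequalities between self-adjoint operators refer to their quadratic forms.

We quote the strong law of large numbers: averages of i.i.d. elements of a separable Hilbert space with integrable norm converge almost surely, in norm, to their mean [8, Corollary 7.10].

### 6.1 Proof of Theorem 1

We first record a standard bound, a crude form of one in Laurent and Massart (2000) [7]. If $X$ is a centered Gaussian element whose covariance has trace at most $V$ and norm at most $\gamma>0$, then

$$\mathbb P(\|X\|^2\ge2V+4\gamma x)\le e^{-x}.\tag{10}$$

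Indeed, let $t_j$ be the eigenvalues of the covariance. Since $(1-t)^{-1/2}\le e^t$ on $[0,\frac12]$, we have $\mathbb Ee^{\|X\|^2/(4\gamma)}=\prod_j(1-t_j/(2\gamma))^{-1/2}\le e^{V/(2\gamma)}$. Markov's inequality gives (10).

*Step 1: the covariance dominates the error.* The identity $T_n^*(\lambda I_n+T_nT_n^*)^{-1}=(\lambda I+S_n)^{-1}T_n^*$ gives $A_\alpha=\lambda^{-1}BQ_nT_n^*$. Hence $(I-A_\alpha K_{(n)})B=BQ_n$, and (1) and (2) yield

$$\Gamma_n=BQ_nB,\qquad\hat\varphi_\alpha-\varphi_*=-BQ_n\psi+N_n.\tag{11}$$

Now $\Gamma_n$ is the sum of the two positive operators $BQ_n^2B=(BQ_n)(BQ_n)^*$ and $B(Q_n-Q_n^2)B=\lambda A_\alpha A_\alpha^*$. Each is therefore at most $\Gamma_n$, and so

$$\|BQ_n\psi\|^2\le\|\psi\|^2V_n,\qquad\operatorname{Var}(N_n|\mathbf w)=\frac{\sigma_*^2}{n}A_\alpha A_\alpha^*\le\frac{\sigma_*^2}{n\lambda}\Gamma_n.\tag{12}$$

*Step 2: proof of (ii).* Draw $\varphi$ from $\mu_\alpha$. Given $\mathbf w$, the difference $\varphi-\hat\varphi_\alpha$ is $\mathcal N(0,\sigma^2\Gamma_n)$ and independent of $N_n$. Thus

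$$\varphi-\varphi_*=-BQ_n\psi+X,$$

where $X$ is conditionally a centered Gaussian element. By (12) and $n\lambda\ge1$, its covariance lies between $\sigma^2\Gamma_n$ and $(\sigma^2+\sigma_*^2)\Gamma_n$. Taking second moments gives (6).

By (10) with $x=\log(1/r)$, we have $\|X\|<2(\sigma^2+\sigma_*^2)^{1/2}\eta_n(r)$ with conditional probability at least $1-r$. Also $\|BQ_n\psi\|\le\|\psi\|\eta_n(r)$ by (12). This proves (7). Taking $r=r_n$ and applying Markov's inequality gives (4).

*Step 3: proof of (i).* Since $\langle g_1,h\rangle=(KBh)(w_1)$, we have $\mathbb E\|g_1\|^2=\operatorname{tr}S\le\operatorname{tr}\Omega_0$ and $\mathbb E(g_1\otimes g_1)=S$. The Hilbert–Schmidt norm of $g_1\otimes g_1$ is $\|g_1\|^2$. The strong law, in the space of Hilbert–Schmidt operators, therefore gives $d_n\to0$ almost surely. By the definition of $Q_n$,

$$Q_nS=\lambda(I-Q_n)+Q_n(S-S_n),\tag{13}$$

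so $\|Q_nS\|\le\lambda+d_n\to0$ almost surely.

The range of $S$ is dense, because $S$ is self-adjoint and one-to-one. As $\|Q_n\|\le1$, it follows that almost surely $Q_nh\to0$ for every $h$. If $(\omega_j,\phi_j)$ is an orthonormal eigensystem of $\Omega_0$, dominated convergence gives

$$V_n=\sum_j\omega_j\langle Q_n\phi_j,\phi_j\rangle\to0\quad\text{almost surely.}$$

Since $V_n\le\operatorname{tr}\Omega_0$, we also have $\mathbb EV_n\to0$. By (6), $\int\|\varphi-\varphi_*\|^2d\mu_\alpha\to0$ in mean, which implies weak convergence in probability.

For the almost sure statement, (11) and (12) give

$$\int\|\varphi-\varphi_*\|^2d\mu_\alpha\le(\sigma^2+2\|\psi\|^2)V_n+2\|N_n\|^2.$$

Apply (10) to $N_n$, given $\mathbf w$, with $V=\gamma=\sigma_*^2\operatorname{tr}\Omega_0/(n\lambda)$ and $x=2\log n$. By the Borel–Cantelli lemma, $\|N_n\|^2=\mathcal O(\log n/(n\lambda))$ almost surely. This tends to zero if $n\alpha_n/\log n\to\infty$. ∎

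### 6.2 Proof of Proposition 1

Let $\pi_n$ denote the posterior probability in (4). Since $r_n\to0$, we have $\pi_n\le(r_n/2)^{1/2}$ with probability tending to one. We work on this event.

For a standard normal $\xi$ and $t\ge0$, the inequality $(t+u)^2/2\le t^2+u^2$ gives

$$\mathbb P(|\xi|\ge t)\ge\frac{2}{\sqrt{2\pi}}\int_0^\infty e^{-t^2-u^2}du=\frac{e^{-t^2}}{\sqrt2}.$$

Shifting $\xi$ by a constant can only increase the left-hand side. Projecting $\varphi-\varphi_*$ on a leading eigenvector of $\Gamma_n$ thus shows that $\pi_n\ge2^{-1/2}\exp(-\epsilon_n^2/(\sigma^2\gamma_n))$. Hence $\sigma^2\gamma_n\log(1/r_n)\le2\epsilon_n^2$.

Next, if $\zeta$ is normal with any mean and variance $v$, then $\mathbb Ee^{-\zeta^2/(2\epsilon_n^2)}\le(1+v/\epsilon_n^2)^{-1/2}$. Multiply these bounds over an eigenbasis of $\Gamma_n$, and use $\prod_j(1+a_j)\ge1+\sum_ja_j$ for $a_j\ge0$. This gives

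$$e^{-1/2}(1-\pi_n)\le\int e^{-\|\varphi-\varphi_*\|^2/(2\epsilon_n^2)}d\mu_\alpha\le\big(1+\sigma^2V_n/\epsilon_n^2\big)^{-1/2}.$$

For large $n$ we have $e/(1-\pi_n)^2\le3$, so $\sigma^2V_n\le2\epsilon_n^2$. Adding the two bounds gives $\sigma^2\eta_n(r_n)^2\le4\epsilon_n^2$. ∎

### 6.3 Proof of Corollary 1

Computing the variance of $S_n$ in Hilbert–Schmidt norm gives $\mathbb Ed_n^2\le\mathbb E\|g_1\|^4/n$. Since $\alpha_n^2n\to\infty$, we have $\lambda/\alpha_n\to1$, and $\rho_n=1+d_n/\lambda\to1$ in probability.

(i) By (13), $\|Q_n(S+\lambda I)\|\le\lambda\rho_n$. Let $b=(\beta\wedge2)/2$. Since $s^b/(s+\lambda)\le\lambda^{b-1}$ for $s\ge0$, we obtain $\|Q_nS^b\|\le\rho_n\lambda^b$. Hence

$$\|Q_nh\|^2=\mathcal O_p(\alpha_n^{\beta\wedge2})\qquad\text{for every }h\in\mathcal R(S^{\beta/2})\subset\mathcal R(S^b).$$

By (12), $\mathbb E\|N_n\|^2\le\sigma_*^2\operatorname{tr}\Omega_0/(n\lambda)$. Both claims now follow from (11), with $h=\psi$ and $h=B\phi$.

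(ii) We have $S+\lambda I\le\rho_n(S_n+\lambda I)$. Inverting gives $Q_n\le\rho_n\lambda(S+\lambda I)^{-1}$, and therefore

$$V_n\le\rho_n\sum_j\frac{\lambda}{s_j+\lambda}\langle\Omega_0v_j,v_j\rangle\le\rho_n\lambda^\kappa\sum_js_j^{-\kappa}\langle\Omega_0v_j,v_j\rangle.$$

The bound for arbitrary radii follows from (6) and Markov's inequality. Finally, $\gamma_n\le V_n$ and $r_n\ge\alpha_n^\beta$, so $\eta_n(r_n)^2\le V_n(1+\beta\log(1/\alpha_n))$ for large $n$. Theorem 1(ii) then applies. ∎

### 6.4 Proof of Proposition 2

In Case I, $Kh_j=e^{-j^3}h_j$ and $\|k_w\|\le2$. Moreover $\psi=2h_1$ is an eigenvector of $S$, with eigenvalue $s=e^{-2}/4$. In Case II, $K$ is a direct sum of one-to-one operators and each $k_w$ is bounded. There $Su_j=j^{-2}u_j$ and $\psi=\sum_jj2^{-j}u_j$. The stated assumptions follow. For the chosen $\alpha_n$, we have $r_n\le3\alpha_n^\beta$.

(i) Let $n\ge2$ and $j=\lceil(\log n)^{1/3}\rceil$. For every sample,

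$$\langle S_nh_j,h_j\rangle\le2e^{-2j^3}\le2/n^2\le\lambda.$$

The Cauchy–Schwarz inequality gives $\langle Q_nh_j,h_j\rangle\ge\langle Q_n^{-1}h_j,h_j\rangle^{-1}\ge\frac12$. Hence $\gamma_n\ge\frac12(j+1)^{-2}$. For large $n$, it follows that $\eta_n(r_n)^2$ is at least a positive multiple of $(\log n)^{1/3}$. Proposition 1 then excludes bounded radii.

(ii) Applying (13) to $\psi$ gives $(s+\lambda)BQ_n\psi=\lambda h_1+\mathcal O(d_n)$. As in Section 6.3, $d_n=o_p(\lambda)$ and

$$\|N_n\|^2=\mathcal O_p(1/(n\alpha_n))=\mathcal O_p(\alpha_n^{\beta+1})=o_p(\alpha_n^2).$$

By (11), $\|\hat\varphi_\alpha-\varphi_*\|/\alpha_n\to1/s$ in probability, whereas $r_n=o(\alpha_n^2)$.

(iii) For large $n$, choose $j$ with $2\log_2n\le2^j<4\log_2n$. Then $p_j=\mathcal O(n^{-2})$, so with probability tending to one no $w_i$ lies in $I_j$. On this event $K_{(n)}\Omega_0u_j=0$, and (2) gives $\langle\hat\varphi_\alpha,u_j\rangle=0$. Therefore $\|\hat\varphi_\alpha-\varphi_*\|\ge2^{-j}\ge1/(4\log_2n)$. ∎
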